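# Locally Minimal Polygons Inscribed in a Polygon: *Sharp Exponents for the Generalized Fagnano Problem*

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fagnano's problem of 1775 asks for the shortest triangle inscribed in an acute triangle. Nath and Choudhary recently bent one side inwards and showed that the answer is still the orthic triangle of a single auxiliary triangle. We determine how many competing local minima can appear when the sides are bent more often. Fix $k\ge3$ and count the inscribed $k$-gons of locally minimal perimeter, identifying those that touch the same edges and corners. The maximum over convex $n$-gons has order $n^{\lceil k/2\rceil}$. The maximum over simple $n$-gons with at most $r$ reflex angles, $1\le r\le n$, has order $rn^{k-1}$. Thus a convex $n$-gon can contain quadratically many orthic triangles but no more, and for $k\ge4$ a single reflex angle raises the exponent.

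## 1. Introduction

Heron found the shortest path between two points by way of a line, and its description is the law of reflection. Fagnano's problem applies this law three times around a closed path. In both problems the length is a convex function of the unknown points, so every local minimum is a global one.

This convexity is lost when a side is replaced by a broken line. Each choice of edges then poses its own Fagnano problem, and several of these may have a solution that fits inside the figure. We determine the largest possible number of them, up to a factor depending only on the number of vertices of the inscribed polygon.

## 2. The Classical Fagnano Problem

The feet of the altitudes of a triangle form its *orthic triangle*. Proofs of the following result by Fejér and Schwarz are discussed in [1, 7].

**Theorem 2.1 (Fagnano).** *Among the triangles inscribed in an acute triangle, the orthic triangle alone has the least perimeter.*

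### 2.1 Connections with Billiards and Computation

The orthic triangle is a closed billiard trajectory. Such trajectories are usually counted in a fixed polygon as the period grows. Katok [4] proved that this growth is subexponential; see [3] for a survey. Here the period is fixed and the number of edges grows.

The closest work in this direction is that of Alkoumi and Schlenk [1]. They find the triangular trajectories of a convex $n$-gon by testing all triples of edges, and they show that a regular $n$-gon has at most $n/3$ of them. Their description gives the upper bound $\binom n3$. We know of no earlier determination of the true order for any period $k\ge3$.

Aronov, Davis, Dey, Pal and Prasad [2] studied a related question. They showed that, for fixed $k$, the region lit from a point of a simple $n$-gon after at most $k$ reflections has worst-case complexity of order $n^{2k}$. From them we borrow the idea of multiplying beams by mirrors made of many small edges. The additional difficulty here is that every path must close up.

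### 2.2 From One Bent Side to Many

Mammana, Micale and Pennisi [6] studied orthic quadrangles of a convex quadrangle. Nath and Choudhary [7] considered triangles inscribed in a quadrangle with one reflex and three acute angles, that is, in a triangle with one bent side. By their Theorem 4.1, the minimal triangle is the orthic triangle of an explicit auxiliary triangle. It either has a vertex at the reflex corner or reflects off three edges. We shall see that these two kinds of solution obey different counting laws.

**Notation.**

- $P$ is a closed simple polygon with $n$ *corners* and $n$ *edges*, and with no angle equal to $\pi$.
- A *chord* is a segment with ends on $\partial P$ that otherwise lies in the interior of $P$.
- An *inscribed $k$-gon* consists of distinct *vertices* $X_1,\dots,X_k$, in counterclockwise order on $\partial P$, with cyclically consecutive vertices joined by chords.
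- A *trajectory* is a sequence of chords that meet in open edges and obey the law of reflection there.
- Throughout, $k\ge3$, $h=\lceil k/2\rceil$ and $m=h-1$. Thus $k=2m+1$ or $k=2m+2$.

## 3. The Counting Problem

Divide $\partial P$ at $k$ corners into $k$ *bent sides*. The generalized Fagnano problem asks for the shortest $k$-gon with one vertex on each bent side. Call an inscribed $k$-gon a *local solution* if no sufficiently small motion of its vertices along $\partial P$ decreases its perimeter.

> How many essentially different local solutions can a polygon with $n$ corners have, if at most $r$ of its angles are reflex?

To make this precise, define the *type* of an inscribed $k$-gon as the set of corners and open edges containing its vertices. It has $k$ elements, since two vertices on one edge would force two consecutive vertices onto that edge. The perimeter is convex on the product of these corners and edges, so local solutions of the same type have the same perimeter.

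Let $F_k(n,r)$ be the largest number of types of local solutions in a simple polygon with $n$ corners, at most $r$ of them reflex. Our upper bounds need no division into bent sides. In our examples, all the local solutions counted have one vertex on each of the same $k$ bent sides.

## 4. Solution of the Counting Problem

**Theorem 4.1.** *Let $k\ge3$ and $h=\lceil k/2\rceil$.*

**(A)** *For $n\ge k$,*
$$\left\lfloor \frac nk\right\rfloor^{h}\le F_k(n,0)\le 8h\binom nh .$$

**(B)** *For $r\ge1$ and $n\ge 2r+k-1$,*
$$r\left\lfloor\frac{n-2r}{k-1}\right\rfloor^{k-1}\le F_k(n,r)\le 2^{k+1}\,r\,n^{k-1}.$$
*The upper bound holds for all $n$ and all $r\ge1$.*

Since $F_k(n,r)$ is nondecreasing in $r$, we may use the lower bound for $\lfloor n/4\rfloor$ when $r>n/4$. Hence, for $n\ge4k$ and $0\le r\le n$,
$$F_k(n,r)=\Theta\big(n^{\lceil k/2\rceil}+rn^{k-1}\big),$$
with constants depending only on $k$. The proof also covers trajectories that cross themselves.

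**Theorem 4.2.** *For $n\ge k\ge3$, the closed trajectories with $k$ reflections in a convex $n$-gon follow at most $8n^{h}$ different cyclic sequences of edges. In some convex $n$-gon they follow at least $\lfloor n/k\rfloor^h$.*

We begin with four elementary facts. Call an inscribed $k$-gon *orthic* if it is a closed trajectory.

**Fact 1.** Every orthic $k$-gon is a local solution. Every local solution is orthic or has a vertex at a reflex corner.

*Proof.* Let $u,v$ be the unit vectors from a vertex to its two neighbours. When that vertex moves in the direction $t$, the perimeter has derivative $-\langle u+v,t\rangle$. On an open edge, this derivative vanishes exactly when the law of reflection holds. A critical point of a convex function is a minimum, which gives the first assertion.

It remains to exclude a vertex at a convex corner. If $t_1,t_2$ are the edge directions leaving it, then $u+v=c_1t_1+c_2t_2$ with $c_1,c_2>0$. As $|u+v|^2>0$, some $\langle u+v,t_j\rangle$ is positive, and the perimeter can be decreased. ∎

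**Fact 2.** Let $k$ be even, and let the vertices of a closed $k$-gon lie on lines with direction angles $\theta_1,\dots,\theta_k$. Suppose that the law of reflection holds at the first $k-1$ vertices. Then it holds at the last one if and only if
$$\sum_{i=1}^k(-1)^i\theta_i\equiv0\pmod\pi. \tag{1}$$

*Proof.* The law holds at the last vertex exactly when the product of the $k$ linear reflections fixes the initial direction. This product is the rotation through twice the sum in (1). ∎

**Fact 3.** Let $S$ lie in the interior of $P$ or in an open edge. The directions in which a trajectory from $S$ first reflects in prescribed edges $e_1,\dots,e_p$, in this order, form an arc, possibly empty.

*Proof.* Unfold two such trajectories into two rays from $S$. The unfolded edges cut from the angle between the rays a triangle followed by convex quadrangles. Folded back, each of these figures has its boundary in $P$. Since $P$ is simple, the interior of each figure lies in the interior of $P$. Every intermediate ray therefore reflects in the same edges. ∎

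**Fact 4.** Take a family of $p$ pairwise disjoint arcs of a circle and a second family of $q$ pairwise disjoint arcs. At most $p+q$ pairs of arcs, one from each family, intersect.

*Proof.* Mark one point in each nonempty intersection; we may assume there are at least two marks. Go once around the circle. Between consecutive marks we leave some arc, and each arc is left at most once. ∎

The upper bounds rest on the next lemma. It uses the familiar band of parallel trajectories around a closed one [3].

**Lemma 4.3.** *Suppose that $P$ has $r$ reflex corners, and fix finitely many closed trajectories. One can choose $2n$ points in open edges and $r$ interior points with the following property. For each fixed trajectory, some two-sided infinite trajectory with the same periodic sequence of edges passes through a chosen point.*

*Proof.* Let one of the trajectories reflect at $X_i\in e_i$, $i\in\mathbb Z$, making the angle $\beta_i$ with $e_i$. Let $T_i$ be the counterclockwise unit vector along $e_i$, and put
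$$X_i(t)=X_i+\frac{(-1)^it}{\sin\beta_i}\,T_i .$$
If $d_i$ is the unit vector from $X_i$ to $X_{i+1}$, then
$$\det(T_i,d_i)=\sin\beta_i,\qquad \det(T_{i+1},d_i)=-\sin\beta_{i+1}. \tag{2}$$
So every chord moves parallel to itself at unit speed. Only finitely many different chords are involved. Hence the $X_i(t)$ form a trajectory on the same edges until a first time $t^*$, with $0<t^*<\infty$.

If some $X_i(t^*)$ is an end of $e_i$, then the trajectories with $t<t^*$ pass through all points of the open edge $e_i$ close enough to that end.

Otherwise some limiting segment touches $\partial P$ between its ends. It lies in $P$ and is transversal to the edges at its ends, so it contains a corner $V$ between its ends. The chords with $t<t^*$ cover a small open half-disc centred at $V$, so $V$ is reflex. The exterior angle at $V$ lies in the complementary closed half-plane, so the interior bisector at $V$ enters this half-disc. The trajectories thus pass through all points of that bisector close enough to $V$, other than $V$ itself.

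Now choose a point near each end of each edge, and a point on the bisector near each reflex corner. Take them close enough to serve all the finitely many trajectories. ∎

For the examples, we bend the sides of a convex $k$-gon very slightly. Take numbers $x_1<\dots<x_k$, extended by $x_{i+k}=x_i+2$, such that
$$0<l_i:=x_{i+1}-x_i<1\quad\text{for all } i. \tag{3}$$
Each of $l_1,\dots,l_k$ is less than the sum of the others, so they are the side lengths of a convex polygon inscribed in a circle [8]. Label it $Q_1\dots Q_k$ counterclockwise, with $|Q_iQ_{i+1}|=l_i$.

Its exterior angle bisectors bound a convex $k$-gon $P_0$, in which $Q_1\dots Q_k$ is orthic. Define $T_i,\beta_i,d_i$ as above for this trajectory, and let $\nu_i$ be the inward unit normal to $\partial P_0$ at $Q_i$.

Given continuous piecewise linear functions $f_1,\dots,f_k$ on $\mathbb R$, each with finitely many pieces, consider the broken lines
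$$Y_i(t)=Q_i+\frac1{\sin\beta_i}\Big((-1)^i\varepsilon t\,T_i+\tfrac12\varepsilon^2f_i(t)\,\nu_i\Big),\qquad t\in\mathbb R. \tag{4}$$
We extend each vector $s=(s_1,\dots,s_k)$ by the rule $s_{i+k}=(-1)^ks_i$.

**Lemma 4.4.** *For small $\varepsilon>0$, the broken lines (4) bound a simple polygon $P_\varepsilon$ with $k$ bent sides. The $i$-th side has one edge for each piece of $f_i$. The reflex corners correspond to the points where the slope of some $f_i$ decreases.*

*For $s$ in a fixed compact set and small $\varepsilon$, the polygon $Y_1(s_1)\dots Y_k(s_k)$ is inscribed in $P_\varepsilon$ and has perimeter $2+\varepsilon^2E_\varepsilon(s)$, where*
$$E_\varepsilon(s)\longrightarrow E(s)=\sum_{i=1}^k\frac{(s_{i+1}-s_i)^2}{2l_i}-\sum_{i=1}^kf_i(s_i)\qquad(\varepsilon\to0).$$
*The convergence is uniform on the compact set, as is that of the one-sided first partial derivatives.*

*Proof.* The $i$-th broken line is a graph over the $i$-th side line of $P_0$. Its slopes are $(-1)^i\varepsilon f_i'/2$, and its break points lie within $O(\varepsilon)$ of $Q_i$. Consecutive graphs therefore cross near a corner of $P_0$, at a convex angle, and the statements about $P_\varepsilon$ follow.

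The segments $Y_iY_{i+1}$ tend to $Q_iQ_{i+1}$, which meet $\partial P_0$ only at their ends and at positive angles. So they are chords of $P_\varepsilon$ for small $\varepsilon$.

Put $\Delta_i=Y_i(s_i)-Q_i$. Taylor's formula gives
$$|Y_iY_{i+1}|=l_i+\langle\Delta_{i+1}-\Delta_i,d_i\rangle+\frac{\det(\Delta_{i+1}-\Delta_i,d_i)^2}{2l_i}+O(\varepsilon^3).$$
Since $d_{i-1}-d_i=-2\sin\beta_i\,\nu_i$, the inner products add up to $-\varepsilon^2\sum f_i(s_i)$. By (2), the determinant equals $(-1)^i\varepsilon(s_{i+1}-s_i)+O(\varepsilon^2)$. This gives the limit $E$.

On each product of pieces, the perimeter is the restriction of a smooth function of $(\varepsilon,s)$ near $\varepsilon=0$. Hence the $s$-derivatives of the remainder are also $O(\varepsilon^3)$. ∎

Away from break points we have $\partial E/\partial s_i=(Ds)_i-f_i'(s_i)$, where
$$(Ds)_i=\frac{s_i-s_{i-1}}{l_{i-1}}-\frac{s_{i+1}-s_i}{l_i}.$$
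We identify $s$ with the function that takes the value $s_i$ at $x_i$ and is linear in between. Then $(Ds)_i$ is the drop in its slope at $x_i$.

The quadratic part of $E$ vanishes only when $s_1=\dots=s_{k+1}$. It is therefore positive definite for odd $k$. For every $k$, it is positive definite in $s_1,\dots,s_{k-1}$ when $s_k$ is held fixed.

The next lemma produces many critical points of $E$ at once.

**Lemma 4.5.** *Let $N\ge1$ be an integer, let $I\subseteq\{1,\dots,k\}$, and let $v^j$, $j\in J$, be finitely many vectors. Assign to each $i\in I$ an index $j(i)\in J$, and put $\sigma_i=v_i^{j(i)}$ and $\tau_i=(Dv^{j(i)})_i$. Suppose that for every $i\in I$:*

*(a) $\sigma_i\tau_i>0$, and $(Dv^j)_i=0$ for $j\ne j(i)$;*

*(b) $N\sum_{j\ne j(i)}|v^j_i|<|\sigma_i|/2$.*

*For $i\in I$, define*
$$f_i(t)=\max_{b\in\{1,\dots,N\}}\tau_i\big(bt-\tfrac12b^2\sigma_i\big).$$
*Then $f_i$ is convex with $N$ pieces. For every $a\in\{1,\dots,N\}^J$ and every $i\in I$, the vector $s(a)=\sum_ja_jv^j$ has its $i$-th coordinate interior to piece number $a_{j(i)}$, and $\partial E/\partial s_i=0$ at $s(a)$.*

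*Proof.* The $b$-th linear function equals
$$\frac{\tau_i}{2\sigma_i}\big(t^2-(t-b\sigma_i)^2\big).$$
It is therefore strictly the largest when $|t-b\sigma_i|<|\sigma_i|/2$. By (b), this holds for $t=s_i(a)$ and $b=a_{j(i)}$. By (a), we then have $(Ds(a))_i=a_{j(i)}\tau_i=f_i'(s_i(a))$. ∎

We can now prove the main results.

***Proof of Theorems 4.1 and 4.2.*** Cases 1 and 2 give the upper bounds, and Cases 3–5 give the examples.

**Case 1. Upper bound for convex polygons.** By Fact 1, all local solutions are orthic. Apply Lemma 4.3 to one of each type, and let $S$ be a chosen point on an edge $e$.

For a trajectory through $S$ supplied by the lemma, record the $m$ edges after $S$ and the $m$ edges before $S$. Each list is in boundary order starting from $e$, so each has at most $\binom{n-1}{m}$ possible values.

Both lists are determined by a single parameter, the direction in which the trajectory leaves $S$, because the reversed trajectory leaves $S$ in the mirror direction. By Fact 3, the values of either list correspond to pairwise disjoint arcs of directions. By Fact 4, at most $2\binom{n-1}m$ pairs of lists occur.

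Summing over the $2n$ points gives at most
$$4n\binom{n-1}{m}=4h\binom nh \tag{5}$$
strings of $2m+1$ successive edges. For odd $k$, such a string is the whole type. For even $k$, one edge is missing. Its direction is fixed by (1), and a convex polygon has at most two edges of a given direction. This proves the upper bound in (A).

For arbitrary closed trajectories, replace $\binom{n-1}m$ by $n^m$. This gives the bound $8n^h$ of Theorem 4.2.

**Case 2. Upper bound with reflex angles.** At most $r(2n)^{k-1}$ types contain a reflex corner. The remaining types are orthic, and we apply Lemma 4.3 to them.

The count (5) did not use convexity. For even $k$, allow $n$ choices for the missing edge. The chosen points on edges then account for at most $4n^{\lfloor k/2\rfloor+1}\le4n^{k-1}$ types.

At a chosen interior point, record the next $h$ edges and the previous $k-h$ edges. Facts 3 and 4 give at most $2n^h\le2n^{k-1}$ types for each such point. The total is at most
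$$(2^{k-1}+6)\,rn^{k-1}\le2^{k+1}rn^{k-1}.$$

For the examples, fix an integer $N\ge1$ and put $M=8N$. For every integer $p$,
$$N\sum_{j\ne p}M^{-|j-p|}\le\frac{2N}{M-1}<\frac13. \tag{6}$$
In each example we choose $\varepsilon$ last, small enough for the finitely many vectors $a$ involved.

We shall also use the following observation. If a strictly convex function has a critical point interior to a compact box, then every continuous function uniformly close enough to it attains its minimum over the box in the interior.

**Case 3. A convex example for $k=2m+1$.** Put $\lambda_j=M^{-2j}$, and let $x_1,\dots,x_k$ be
$$-\lambda_1<\dots<-\lambda_m<\lambda_m<\dots<\lambda_1<\lambda_0=1.$$
Condition (3) holds. For $0\le j\le m$, define
$$v^j(x)=M^{-j}\max\{-1,\min\{1,x/\lambda_j\}\}\qquad(-1\le x\le1),$$
and extend continuously by $v^j(x+2)=-v^j(x)$.

For $j\ge1$, the slope of $v^j$ changes within one period only at $\pm\lambda_j$, where it drops by $\pm M^j$. The slope of $v^0$ changes only at $1$, where it drops by $2$. Assign the index $j$ to the points $x_i$ with $|x_i|=\lambda_j$. Then condition (a) of Lemma 4.5 holds for all $i$. Moreover,
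$$|v^j(\pm\lambda_p)|=M^{-p}M^{-|j-p|}, \tag{7}$$
so (b) follows from (6).

Lemmas 4.4 and 4.5 now give a convex polygon $P_\varepsilon$ with $kN$ edges. Each of the $N^{m+1}$ vectors $s(a)$ is a critical point of $E$, and different vectors lie in different products of open pieces.

Surround $s(a)$ by a compact box within its product. There $E$ is strictly convex, so $E_\varepsilon$ has an interior minimum. This gives $N^h$ local solutions of different types.

**Case 4. A convex example for $k=2m+2$.** Add the point $0$ to the list of Case 3. On $[-1,1]$, define
$$w^j(x)=v^j(x)-M^{-j}x\quad(1\le j\le m),\qquad w^{m+1}(x)=M^{-m-1}(1-2|x|),$$
and extend these functions with period $2$.

For $j\le m$, the function $w^j$ vanishes at $0$ and $\pm1$. Its slope drops by $\pm M^j$ at $\pm\lambda_j$ and changes nowhere else in the period. The slope of $w^{m+1}$ changes only at $0$ and $1$, where it drops by $4M^{-m-1}$ and $-4M^{-m-1}$ respectively.

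Assign the index $j$ to $\pm\lambda_j$ for $1\le j\le m$, and the index $m+1$ to $0$ and $1$. Then (a) holds. Condition (b) is immediate at $0$ and $1$. For $1\le p\le m$ and $1\le j\le m+1$, formula (7) and the definition of $w^{m+1}$ give
$$|w^j(\pm\lambda_p)|\le M^{-p}M^{-|j-p|},\qquad |w^p(\pm\lambda_p)|=M^{-p}(1-\lambda_p)\ge\tfrac{63}{64}M^{-p}.$$
So (b) follows from (6) at the remaining points. Again we obtain a convex polygon with $kN$ edges and $N^h$ critical points $s(a)$.

Hold $s_k=s_k(a)$ fixed and minimize $E_\varepsilon$ over a small box in the other variables. The minimum is interior, so the law of reflection holds at the first $k-1$ vertices.

By (4), the edge carrying the $i$-th vertex is turned from $T_i$ through the angle $(-1)^i\arctan(\varepsilon a_{j(i)}\tau_i/2)$. The sum in (1) therefore differs from its value for $P_0$ by
$$\sum_{i=1}^k\arctan\big(\varepsilon a_{j(i)}\tau_i/2\big).$$
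This is exactly zero, because each index $j$ is assigned to two points with opposite values of $\tau_i$. Since $P_0$ has an orthic $k$-gon, (1) holds. By Fact 2, the law of reflection holds at the last vertex as well. We obtain $N^h$ orthic $k$-gons of different types.

**Case 5. An example with $r$ reflex angles.** Take
$$x_i=M^{-2(k-1-i)}\quad(1\le i\le k-2),\qquad x_{k-1}=1+\tfrac12x_{k-2},\qquad x_k=2 .$$
Then $x_0=0$, condition (3) holds, and $x_{i+1}\ge M^2x_i$ for $1\le i\le k-2$.

For $1\le j\le k-1$, let $u^j$ vanish at $0$ and $2$, equal $\sqrt{x_j}$ at $x_j$, and be linear on $[0,x_j]$ and $[x_j,2]$. For $1\le i,j\le k-1$,
$$\frac{u^j(x_i)}{\sqrt{x_i}}\le\min\left\{\sqrt{x_i/x_j},\sqrt{x_j/x_i}\right\}\le M^{-|i-j|}.$$
By (6), Lemma 4.5 applies with $I=J=\{1,\dots,k-1\}$ and $j(i)=i$. It gives convex functions $f_1,\dots,f_{k-1}$ and $N^{k-1}$ vectors $s(a)$, all with $s_k(a)=0$.

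Surround the first $k-1$ coordinates of $s(a)$ by a compact box $B_a$ within their open pieces. For fixed $s_k=z$, the function $E$ is a strictly convex quadratic on $B_a$. The critical point of this quadratic depends continuously on $z$ and does not depend on $f_k$. So there is $\eta\in(0,1)$ such that it is interior to $B_a$ for all $a$ and all $|z|<\eta$.

Choose a set $Z\subset(-\eta,\eta)$ of $r$ points. Choose a constant $K$ exceeding $1+|(Ds)_k|$ on every $B_a\times[-1,1]$, and put
$$f_k(t)=-K\operatorname{dist}(t,Z).$$
This function has $2r$ pieces, and its slope decreases exactly at the points of $Z$. Thus $P_\varepsilon$ has $(k-1)N+2r$ edges and exactly $r$ reflex corners.

For each $a$ and each $z\in Z$, the function $E_\varepsilon(\,\cdot\,,z)$ attains its minimum over $B_a$ at an interior point $y^*$. By the choice of $K$ and the convergence of derivatives, $E_\varepsilon$ increases as $s_k$ moves away from $z$ in either direction. Hence, for $(y,t)$ near $(y^*,z)$,
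$$E_\varepsilon(y,t)\ge E_\varepsilon(y,z)\ge E_\varepsilon(y^*,z).$$
This gives $rN^{k-1}$ local solutions of different types.

Finally, take $N=\lfloor n/k\rfloor$ in Cases 3 and 4, and $N=\lfloor(n-2r)/(k-1)\rfloor$ in Case 5. To reach exactly $n$ corners, repeatedly cut off a tiny triangle at a convex corner where two bent sides meet. This creates no reflex angle and disturbs none of the local solutions constructed. ∎

The two kinds of solution found in [7] thus lead to different exponents. A path that only reflects can be slid to one of a few special points, and roughly half of its edges then account for the count. A vertex held at a reflex corner allows all the other edges to be chosen independently.

**Remark 4.6.** The local solutions in the examples are nearly optimal. By convexity, every $k$-gon with one vertex on each successive side line of $P_0$ has perimeter at least $2$. The minimum for the bent sides is therefore at least $2-O(\varepsilon)$, while our local solutions have perimeter $2+O(\varepsilon^2)$. So all of them can be brought within any prescribed factor greater than $1$ of the minimum.

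**Remark 4.7.** All orthic triangles of a convex $n$-gon can be listed with $O(n^2)$ arithmetic operations, in place of the cubic search in [1]. By the proof of Lemma 4.3, each one slides until a reflection point reaches an end $V$ of its edge $e$. At most $2n$ choices of the other two edges involve the second edge at $V$. For every remaining choice, the closed angle subtended at $V$ by one edge meets the mirror image, in the normal to $e$, of the closed angle subtended by the other. Merging two sorted lists of angles produces these $O(n)$ pairs. There are $2n$ choices of $(V,e)$, and each triple of edges is tested in constant time as in [1]. By Theorem 4.1(A), the output itself can have quadratic size.

**Remark 4.8.** The theorems count local minima. They do not assert that there are equally many global minima, and they do not determine the leading constants. For the orthic $k$-gons alone in a nonconvex polygon, Case 2 gives the bound $O(n^{h+1})$. We do not know whether $O(n^h)$ holds there as well.
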